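# A Short Proof of the Beresnev–Mel'nikov Upper Bound for the Competitive Facility Location Problem with the Prescribed Choice of Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the bilevel model in which a leader and then a follower open facilities, and each consumer uses the open facility he ranks highest. For nonnegative profits monotone in the consumers' preferences, Beresnev and Mel'nikov bounded the leader's optimal noncooperative profit over the extensions of a partial solution by the optimum of a single-level estimating problem. We give a short self-contained proof of the same bound under the same assumptions. One of the sets in its definition turns out to be redundant. This removes the exchange argument on the leader's solutions that forms the longest part of the original proof.

Keywords: *competitive location, bilevel programming, noncooperative solution, estimating problem, upper bound*

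## INTRODUCTION

We consider a Stackelberg game between two sides, the *leader* and the *follower*, who open facilities in turn at fixed costs. Each consumer ranks the facilities and can be served only by the best open one. Both sides maximize profit, and the follower breaks ties against the leader. To solve the resulting bilevel problem by branch and bound, we need an upper bound on the leader's profit when some of the leader's decisions have been fixed.

An approach to these bounds was proposed in [1] and developed in [2, 3]. For each consumer, it lists the facilities from which the leader might retain that consumer, and then counts only the profit from the listed facilities. The main theorem of Beresnev and Mel'nikov [4] gives a bound of this kind for the prescribed choice of suppliers, nonnegative monotone profits, and an arbitrary partial solution. Their lists involve two auxiliary sets: a set $R$ of facilities unprofitable for the follower, and a set $S$ of facilities that the leader can do without. Later work deals with capacitated models [5] and with estimating problems strengthened by cut generation [6, 7]. We know of no proof of the theorem of [4] other than the original one.

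The longest step of that proof concerns $S$ [4, Lemma 1, second claim]. A facility is removed from an optimal solution of the leader, the follower's constraints are rewritten, the old and new problems of the follower are shown to have the same optimal solutions, and the leader's two profits are compared. The conclusion is then applied to partial solutions that vary with the consumer.

In this article, we show that this step is unnecessary. A facility is excluded from a list when some threat of the follower covers its own opening cost. By the definitions alone, $S$ can affect only the threats lying in $R$, and these never cover their cost. We can therefore keep the leader's solution fixed and need not assume that it is optimal. Two elementary moves of the follower remain: closing one facility and opening one facility. These moves and the construction of the bound are due to [4] and its predecessors. Our contribution is the elimination of $S$ and of the exchange argument. No result of [1–7] is used in the proofs.

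The article has three sections. In Section 1, we state the problem. In Section 2, we define the bound and prove it. In Section 3, which is not needed for the proof, we illustrate the role of the assumptions.

## 1. THE LOCATION PROBLEM AND ITS NONCOOPERATIVE SOLUTIONS

Let $I$ and $J$ be finite sets of facilities and consumers. Opening facility $i$ costs the leader $f_i$ and the follower $g_i$. An infinite cost means that the opening is forbidden, and the corresponding term is omitted from the sums of costs. Consumer $j$ has a linear order $\succ_j$ on $I$, with better facilities greater, and brings the profit $p_{ij}$ when served at $i$. We assume that

$$p_{ij}\ge p_{kj}\ge 0\qquad\text{whenever } i\succeq_j k. \tag{1}$$

As in [4], we append to every order a least element $0$ with $p_{0j}=0$. Then (1) is just monotonicity on $I\cup\{0\}$.

For $A\subseteq I$, let $i_j(A)$ be the best element of $A\cup\{0\}$ for consumer $j$. For a vector $w$, let $I^1(w)=\{i\mid w_i=1\}$, $I^0(w)=\{i\mid w_i=0\}$, and $i_j(w)=i_j(I^1(w))$.

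The leader chooses $(0,1)$-variables $X=((x_i),(x_{ij}))$ subject to

$$x_i+\sum_{k\mid i\succ_j k}x_{kj}\le 1,\qquad x_{ij}\le x_i,\qquad i\in I,\ j\in J. \tag{2}$$

The follower replies with $(0,1)$-variables $Z=((z_i),(z_{ij}))$ subject to

$$x_i+z_i+\sum_{k\mid i\succ_j k}z_{kj}\le 1,\qquad z_{ij}\le z_i,\qquad i\in I,\ j\in J. \tag{3}$$

Their profits are

$$L(X,Z)=-\sum_{i\in I}f_ix_i+\sum_{j\in J}\Big(\sum_{i\in I}p_{ij}x_{ij}\Big)\Big(1-\sum_{i\in I}z_{ij}\Big),\qquad F(Z)=-\sum_{i\in I}g_iz_i+\sum_{j\in J}\sum_{i\in I}p_{ij}z_{ij}.$$

A pair $(X,\overline Z)$ is a *feasible noncooperative solution* if $\overline Z$ maximizes $F$ over the replies to $X$ and minimizes $L(X,\cdot)$ among these maximizers.

A *partial solution* is a vector $y\in\{0,1,*\}^I$. We say that $X$ *extends* $y$ if $x_i=y_i$ whenever $y_i\ne *$. Problem $(\mathfrak L(y),\mathfrak F)$ is to maximize $L$ over the feasible noncooperative solutions in which $X$ extends $y$. The maximizers are its *optimal noncooperative solutions*.

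It is convenient to describe replies by sets. Fix $X$. By (2), $x_{ij}$ may equal $1$ only for $i=i_j(x)$. Conditions (3) say exactly that $U=I^1(z)$ is disjoint from $I^1(x)$ and that $z_{ij}$ may equal $1$ only when $i=i_j(U)\succ_j i_j(x)$. An optimal reply can leave such a variable at zero only if $p_{ij}=0$. In that case $p_{i_j(x)j}=0$ by (1), so raising the variable to $1$ changes neither $F$ nor $L$. Hence we may identify a reply with a set $U\subseteq I\setminus I^1(x)$ that serves all *captured* consumers

$$K(U)=\{j\in J\mid i_j(U)\succ_j i_j(x)\}.$$

In this notation,

$$F(U)=-\sum_{i\in U}g_i+\sum_{j\in K(U)}p_{i_j(U)j},\qquad L(X,U)=-\sum_{i\in I}f_ix_i+\sum_{j\notin K(U)}\sum_{i\in I}p_{ij}x_{ij}. \tag{4}$$

## 2. THE ESTIMATING PROBLEM AND THE UPPER BOUND

Fix a partial solution $y$. We first recall the system of subsets $I_j(y)\subseteq I$, $j\in J$, which in [4] is said to be *defined by strict inequalities*. Take $j_0\in J$ and $i_0\in I$, and put $N=\{i\in I\mid i\succ_{j_0}i_0\}$. The first requirement for $i_0\in I_{j_0}(y)$ is

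$$y_{i_0}\ne 0,\qquad N\cap I^1(y)=\varnothing. \tag{5}$$

Assuming (5), put

$$T=I^1(y)\cup\{i_0\},\qquad t_j=i_j(T),\qquad J_i=\{j\in J\mid i\succ_j t_j\},$$

$$R=\Big\{i\in I\setminus T\ \Big|\ \sum_{j\in J_i}p_{ij}<g_i\Big\}.$$

Let $S$ consist of the facilities $i\notin T\cup I^0(y)$ such that $\sum_{j\in J_i}(p_{ij}-p_{t_jj})\le f_i$ and, for all $j\in J$ and $k\in I$,

$$i\succeq_j k\succ_j t_j\ \Longrightarrow\ k\in R. \tag{6}$$

For $k\in N$, let $C_k$ consist of the consumers $j$ such that, for all $i\in I$,

$$i\succ_j t_j\ \Longrightarrow\ i\in N\cup R, \tag{7}$$

$$i\succ_j k\ \Longrightarrow\ i\in N\cup I^0(y)\cup S. \tag{8}$$

By definition, $i_0\in I_{j_0}(y)$ if and only if (5) holds and every $k\in N$ satisfies

$$g_k>\sum_{j\in C_k}p_{kj}. \tag{9}$$

In the notation of [4], our sets $N$, $R$, $S$, and $C_k$ are $N(i_0)$, $R(y')$, $S(y')$, and $J(y,k,i_0)$, where $y'$ is $y$ with component $i_0$ set to $1$.

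The first lemma replaces the exchange argument. It concerns only the definitions and involves no solution of either side.

**Lemma 1.** *Assume (1) and (5), and let $k\in N$ violate (9). If $j\in C_k$ and $i\succeq_j k$, then $i\in N\cup I^0(y)$.*

*Proof.* Let $j\in C_k$. By (8) and $k\in N$, every $i\succeq_j k$ lies in $N\cup I^0(y)\cup S$. This set is disjoint from $T$, so $k\succ_j t_j$. Thus $C_k\subseteq J_k$, and

$$g_k\le\sum_{j\in C_k}p_{kj}\le\sum_{j\in J_k}p_{kj}.$$

Hence $k\notin R$. Now (6) shows that, for $j\in C_k$, no $i\succeq_j k$ belongs to $S$. □

**Lemma 2.** *Assume (1), and let $(X,U)$ be a feasible noncooperative solution in which $X$ extends $y$. If $j_0\notin K(U)$ and $p_{i_0j_0}x_{i_0j_0}>0$, then $i_0\in I_{j_0}(y)$.*

*Proof.* Facility $i_0$ is opened by the leader and is the best open facility for $j_0$. Therefore, neither side opens a facility of $N$, condition (5) holds, and $T\subseteq I^1(x)$. By this inclusion, a facility $i\in U$ serves only consumers from $J_i$. If it belonged to $R$, closing it would increase $F$. Thus $U\cap R=\varnothing$.

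Suppose that some $k\in N$ violates (9), and let $j\in C_k$. By Lemma 1, the leader opens no facility $i\succeq_j k$. By (7), the follower opens no facility $i\succ_j t_j$. Consequently,

$$k\succ_j i_j(x)\succeq_j t_j\succeq_j i_j(U).$$

Adding $k$ to $U$ therefore raises the follower's income from each $j\in C_k$ from $0$ to $p_{kj}$. By (1), it does not lower the income from any other consumer. Hence

$$F(U\cup\{k\})-F(U)\ge -g_k+\sum_{j\in C_k}p_{kj}\ge 0,$$

so $U\cup\{k\}$ is also an optimal reply. It captures all of $K(U)$ and, since $k\succ_{j_0}i_0$, also $j_0$. By (4), it lowers the leader's profit by at least $p_{i_0j_0}>0$. This is impossible for a noncooperative solution, so (9) holds for all $k\in N$. □

The *estimating problem* $\mathfrak B(y)$ of [4] is to maximize

$$B(X)=-\sum_{i\in I}f_ix_i+\sum_{j\in J}\sum_{i\in I_j(y)}p_{ij}x_{ij}$$

over the $(0,1)$-solutions $X$ of (2) that extend $y$.

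**Theorem.** *Assume (1). Let $y$ be a partial solution, and let $X^0$ be an optimal solution to $\mathfrak B(y)$. Then every feasible noncooperative solution $(X,\overline Z)$ to $(\mathfrak L(y),\mathfrak F)$, and in particular every optimal one, satisfies*

$$L(X,\overline Z)\le B(X)\le B(X^0).$$

*Proof.* Write $L(X,\overline Z)$ in the form (4). By Lemma 2, every nonzero term $p_{ij}x_{ij}$ there has $i\in I_j(y)$, and so occurs in $B(X)$. The remaining terms $p_{ij}x_{ij}$ of $B(X)$ are nonnegative, and the fixed costs coincide. This gives the first inequality. The second holds because $X$ is feasible for $\mathfrak B(y)$. □

For optimal noncooperative solutions, this is the theorem of [4]. The inequality $L(X,\overline Z)\le B(X)$ for all feasible noncooperative solutions is implicit in the statement of [4, Lemma 3]. The argument given there, however, assumes that the leader opens no facility of $S$, a property established only for a suitably chosen optimal solution. The proof above needs no such assumption.

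Lemma 1 also shows that $S$ need not be computed in order to evaluate the bound.

**Corollary.** *Under (1), deleting $S$ from (8) changes none of the sets $I_j(y)$, and hence leaves $\mathfrak B(y)$ unchanged.*

*Proof.* The deletion can only shrink $C_k$, so an inequality (9) that holds continues to hold. If (9) fails, then by Lemma 1 the set $C_k$ does not change, and (9) still fails. □

The corollary does not concern the other use of $S$ in [4], which is to fix variables during branching.

## 3. THE ROLE OF THE ASSUMPTIONS. EXAMPLES

Let $I=\{a,b,c\}$ and $J=\{1,2\}$, with

$$b\succ_1 a\succ_1 c,\qquad b\succ_2 c\succ_2 a.$$

Put $p_{ij}=1$, $f_i=0$, and $g_i=2$ for all $i$ and $j$, and take $(y_a,y_b,y_c)=(1,0,0)$. Only $i_0=a$ satisfies (5). For both choices of $j_0$ we have $b\in N$, $R=\{c\}$, $S=\varnothing$, and $C_b=\{1,2\}$. Thus $b$ violates (9), both lists are empty, and $B(X^0)=0$. This instance illustrates three points.

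*The set $R$ is not redundant.* If we delete $R$ from (7), then for $j_0=1$ we get $N=\{b\}$ and $C_b=\{1\}$. Hence $a\in I_1(y)$, and the bound rises to $1$.

*The noncooperative rule is needed.* The follower's optimal replies are $\varnothing$ and $\{b\}$. Against the first of them, the leader can earn $2>B(X^0)$.

*Nonnegativity of the profits is needed.* This assumption is tacit in [4]. Add a consumer $3$ with $c\succ_3 a\succ_3 b$ and $p_{i3}=-1$ for all $i\in I$, and change $g_c$ to $1/2$. The profits remain monotone on $I$, and we still have $R=\{c\}$, $I_1(y)=I_2(y)=\varnothing$, and $B(X^0)=0$. Under (3), the follower's only optimal reply is to open $c$ and serve consumer $2$ alone. The leader then earns $1>B(X^0)$ by serving only consumer $1$.
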